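# A SHORT PROOF OF THE DISTRIBUTION-FREE LOWER BOUND FOR THE KERNEL DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

Let $J_n$ be the expected $L_1$ error of the kernel estimate of a density $f$ on the real line, with nonrandom bandwidth $h$ and a kernel $K$ that is a bounded even density of compact support. Devroye and Penrod (1984) proved that every $f$ satisfies

$$\liminf_{n\to\infty}\ \inf_{h>0}\ n^{2/5}J_n\ \ge\ CA(K)B^*(f)\ \ge\ 0.60767\cdots,$$

where $C=1.028493\cdots$ and $A$, $B^*$ are explicit functionals. We give a short proof with the same hypotheses and constants. Subtracting a fixed fraction of the absolute bias from the pointwise risk leaves a nonnegative function, which Fatou's lemma and the central limit theorem suffice to bound. The proof needs no Berry–Esseen estimate and no restriction to bounded intervals.

*AMS subject classifications.* Primary 62G07; secondary 60F05.

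*Key words and phrases.* Kernel estimate, $L_1$ error, lower bounds, Fatou's lemma, common tangent.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $R$. Their kernel estimate with bandwidth $h>0$, and its expected $L_1$ error, are

$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big),\qquad J_n=E\int|f_n-f|. \tag{1}$$

The standing assumption is that

$$K\text{ is a bounded even density vanishing outside some interval }[-r,r]. \tag{2}$$

Devroye and Penrod (1984) showed that $J_n$ cannot decrease faster than $n^{-2/5}$, whatever the density, even if $h$ is chosen with knowledge of $f$. Devroye and Györfi (1985, Chapter 5) give the result in book form and sharpen the numerical bound on the factor $B^*(f)$ below. Devroye (1988) obtains lower bounds for kernels that change with $n$.

This note proves the main theorem of Devroye and Penrod by a simpler method. It does not treat their second theorem, on exact asymptotics and upper bounds for smooth densities.

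Write $G_a(x)=G(x/a)/a$ for a function $G$ and $a>0$. Fix a compactly supported density $\phi$ with two continuous derivatives, and let $N$ be a standard normal random variable. Put

$$\alpha=\Big(\int K^2\Big)^{1/2},\qquad \beta=\int y^2K(y)\,dy,\qquad L=\sup_{a>0}\int|(f*\phi_a)''|,\qquad \psi(v)=E|N+v|,$$

and

$$A(K)=(\alpha^4\beta)^{1/5},\qquad B^*(f)=\Big[\frac L2\Big(\int\sqrt f\Big)^4\Big]^{1/5},\qquad C=\inf_{v>0}\frac{\psi(v)}{v^{1/5}}=1.028493\cdots.$$

Both $L$ and $\int\sqrt f$ may be infinite.

THEOREM 1 (Devroye and Penrod, 1984). *Under* (2), *every density $f$ on $R$ satisfies*

$$\liminf_{n\to\infty}\ \inf_{h>0}\ n^{2/5}J_n\ \ge\ CA(K)B^*(f)\ \ge\ CA(K)\ \ge\ C(9/125)^{1/5}=0.60767\cdots. \tag{3}$$

*If $f$ has compact support and two continuous derivatives, then $L=\int|f''|$ in the definition of $B^*(f)$.*

REMARK 1. (*The earlier proof*). Devroye and Penrod approximate $E|f_n(x)-f(x)|$ by its Gaussian counterpart, integrate in $x$, and then apply Jensen's inequality to $\psi$. They must therefore integrate the approximation error, which a nonuniform Berry–Esseen theorem bounds by a constant times $1/(nh)$. This bound is not integrable over $R$, so they work on bounded intervals, where they develop integrated expansions of the bias and the standard deviation. Nor is the bound negligible for all $h$, so the range $h\le n^{-1/2}$ receives a second Berry–Esseen argument. They also use both directions of the consistency theorem of Devroye (1983). As I recall it, the proof in Devroye and Györfi (1985) follows the same plan, and I know of no simpler published proof.

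REMARK 2. (*The simplification*). Let $B_n=Ef_n-f=f*K_h-f$ be the bias. For a universal constant $\theta\in(0,1]$, chosen in Lemma 1, set

$$R_n(x)=E|f_n(x)-f(x)|-\theta|B_n(x)|.$$

Since $E|Y|\ge|EY|$ for every integrable $Y$, we have

$$R_n\ge0,\qquad J_n=\int R_n+\theta\int|B_n|. \tag{4}$$

Because $R_n$ is nonnegative, Fatou's lemma applies to it on the whole line. The normal approximation is then needed at only one point at a time, and its speed is irrelevant. The Berry–Esseen estimates, the bounded intervals, the integrated expansions and the split at $n^{-1/2}$ all drop out. The small part of the consistency theorem that is still needed is proved in Lemma 3.

REMARK 3. (*What is borrowed*). The function $\psi$, the smoothing of the bias by $\phi_a$, and the outline of the proof that $B^*(f)\ge1$ come from Devroye and Penrod. For small $h$ they also apply Fatou's lemma, to $E|f_n-Ef_n|$ and after giving up a factor of 2. Lemma 3 is due to Devroye (1983), as are, to my recollection, the two devices in its proof. The bound on $A(K)$ is classical (Bartlett, 1963; Epanechnikov, 1969). A tangent line is the usual way to prove Jensen's inequality. The contribution here is to use that line before the normal approximation, through (4).

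**2. Proofs.** In the lemmas, $h=h_n$, and limits in $n$ may be taken along any fixed subsequence. Besides basic integration theory, we use two textbook facts.

(a) *Lebesgue's differentiation theorem* (Rudin, 1987, Theorem 7.7). Almost every $x$ is a Lebesgue point of $f$, meaning that $\int_{-1}^1|f(x+hy)-f(x)|\,dy\to0$ as $h\downarrow0$. At such a point, for every bounded measurable $G$ of compact support,

$$\int G(y)f(x+hy)\,dy\to f(x)\int G .$$

(b) *The central limit theorem for bounded summands* (Billingsley, 1995, Theorem 27.2). Let $Z_n$ be a sum of $n$ independent centered variables, each bounded in absolute value by $\varepsilon_n\to0$. If $EZ_n^2\to s^2$ with $s>0$, then $Z_n\to sN$ in distribution.

By Skorokhod's representation (ibid., Theorem 25.6), the variables in (b) have copies $Z_n'$ converging to $sN$ almost surely. These copies are bounded in $L_2$, hence uniformly integrable, so $E|Z_n'-sN|\to0$.

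LEMMA 1. *There are constants $\kappa>0$ and $0<\theta\le1$ such that, for all $s\ge0$ and all real $b$,*

$$E|sN+b|\ \ge\ \kappa s+\theta|b|\ \ge\ Cs^{4/5}|b|^{1/5}. \tag{5}$$

PROOF. The function $\psi$ is positive, even, convex and differentiable, with $\psi'(v)=E\,\mathrm{sign}(N+v)\le1$ and $\psi(v)\ge v$. Thus $\psi(v)/v^{1/5}$ tends to infinity at both ends of $(0,\infty)$ and attains its infimum $C>0$ at some $u$.

The graphs of $\psi(v)$ and $Cv^{1/5}$ touch at $u$, so they have a common tangent $\kappa+\theta v$ there, with

$$\kappa=\tfrac45Cu^{1/5},\qquad \theta=\tfrac15Cu^{-4/5}=\psi'(u)\le1.$$

A convex function lies above its tangents and a concave function below them. Hence

$$\psi(v)\ge\kappa+\theta v\ge Cv^{1/5},\qquad v\ge0.$$

For $s>0$, take $v=|b|/s$ and multiply by $s$. The case $s=0$ is immediate. □

NOTE. Numerically, $u\approx0.481$, $\kappa\approx0.711$ and $\theta\approx0.369$. These values are not used below.

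LEMMA 2. *If $h\to0$ and $nh\to\infty$, then*

$$\liminf\ \sqrt{nh}\int R_n\ \ge\ \kappa\alpha\int\sqrt f,\qquad\qquad \liminf\ h^{-2}\int|B_n|\ \ge\ \frac{\beta L}2 .$$

PROOF. Fix a Lebesgue point $x$ with $f(x)>0$, and put

$$s=\alpha\sqrt{f(x)},\qquad Z_n=\sqrt{nh}\,\big(f_n(x)-Ef_n(x)\big),\qquad b_n=\sqrt{nh}\,B_n(x).$$

Then $Z_n$ is a sum of $n$ independent centered variables bounded by $(\sup K)/\sqrt{nh}\to0$. By (a),

$$EZ_n^2=\int K^2(y)f(x+hy)\,dy-h\Big(\int K(y)f(x+hy)\,dy\Big)^2\to s^2 .$$

So (b) applies. The triangle inequality and the left half of (5) give

$$\sqrt{nh}\,R_n(x)=E|Z_n'+b_n|-\theta|b_n|\ \ge\ \kappa s-E|Z_n'-sN|\ \to\ \kappa\alpha\sqrt{f(x)}.$$

Since $R_n\ge0$ everywhere, Fatou's lemma yields the first assertion.

For the second, fix $a>0$ and let $g=f*\phi_a$. Its second derivative $f*(\phi_a)''$ is bounded and continuous. As $\int yK(y)\,dy=0$, Taylor's formula gives, at every $x$,

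$$h^{-2}(B_n*\phi_a)(x)=\int\frac{g(x+hy)-g(x)-hyg'(x)}{h^2}\,K(y)\,dy\ \to\ \frac\beta2\,g''(x).$$

Now $\int|B_n|\ge\int|B_n*\phi_a|$, so Fatou's lemma yields $\liminf h^{-2}\int|B_n|\ge(\beta/2)\int|g''|$. Take the supremum over $a$. □

LEMMA 3. *If $J_n\to0$, then $h\to0$ and $nh\to\infty$.*

PROOF. Let hats denote characteristic functions. Since $\hat f$ is continuous and $\hat f(0)=1$, there is a $t>0$ with $\hat f(t)\ne0$. Then

$$|\hat f(t)|\,|1-\hat K(th)|\le\int|B_n|\le J_n\to0 .$$

The function $1-\hat K(v)=\int(1-\cos vy)K(y)\,dy$ is continuous and positive for $v>0$, and tends to 1 at infinity by the Riemann–Lebesgue lemma. Hence $h\to0$.

Suppose that $nh\to\lambda<\infty$ along a subsequence. Let $p_n(x)=P(|X_1-x|\le rh)$. By (a), $np_n(x)\to2r\lambda f(x)$ for almost all $x$. We have $f_n(x)=0$ when no observation lies within $rh$ of $x$, so Fatou's lemma along this subsequence gives

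$$\liminf J_n\ \ge\ \liminf\int f\,(1-p_n)^n\ \ge\ \int fe^{-2r\lambda f}>0 .$$

This contradicts $J_n\to0$. □

LEMMA 4. (i) $A(K)^5\ge9/125$. (ii) *For every density $f$, $L>0$ and $B^*(f)\ge1$.* (iii) *If $f$ has compact support and two continuous derivatives, then $L=\int|f''|$.*

PROOF. (i) Replacing $K$ by $K_a$ leaves $A(K)$ unchanged, so assume $\beta=1/5$. The function $Q(y)=\frac34(1-y^2)_+$ has $\int Q^2=3/5$. By the Cauchy–Schwarz inequality,

$$\frac35=\int\frac34(1-y^2)K(y)\,dy\le\int QK\le\alpha\sqrt{3/5}.$$

Thus $\alpha^2\ge3/5$ and $\alpha^4\beta\ge9/125$.

(ii) Since $\int\sqrt f>0$, we may assume $L<\infty$. A continuously differentiable $w$ that vanishes at $\pm\infty$ satisfies $2\sup|w|\le\int|w'|$. Both $g=f*\phi_a$ and $g'=f*(\phi_a)'$ vanish at $\pm\infty$, by dominated convergence. Taking $w=g^2$ and then $w=g'$, and using $\int g=1$, we get

$$\sup g^2\le\int g|g'|\le\sup|g'|\le L/2 .$$

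Let $a\downarrow0$. By (a), $f^2\le L/2$ almost everywhere. Therefore $L>0$ and

$$1=\int f\le(L/2)^{1/4}\int\sqrt f=B^*(f)^{5/4}.$$

(iii) Here $(f*\phi_a)''=f''*\phi_a$, so $L\le\int|f''|$. As $a\downarrow0$, $f''*\phi_a\to f''$ pointwise, and Fatou's lemma gives the reverse inequality. □

PROOF OF THEOREM 1. By Lemma 4, only the first inequality in (3) remains. Apply the right half of (5) with $s=\kappa^{-1}\int R_n$ and $b=\int|B_n|$. In view of (4), for all $n$ and $h$,

$$n^{2/5}J_n\ \ge\ C\Big(\frac{\sqrt{nh}}{\kappa}\int R_n\Big)^{4/5}\Big(h^{-2}\int|B_n|\Big)^{1/5}. \tag{6}$$

Let $\ell$ be the left side of (3), which we may assume finite. Choose a subsequence and bandwidths along which $n^{2/5}J_n\to\ell$. Then $J_n\to0$, so $h\to0$ and $nh\to\infty$ by Lemma 3. Lemma 2 now bounds the lower limits of the two factors in (6). Both bounds are strictly positive, so they may be multiplied even when one is infinite. Hence

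$$\ell\ \ge\ C\Big(\alpha\int\sqrt f\Big)^{4/5}\Big(\frac{\beta L}2\Big)^{1/5}=CA(K)B^*(f).\qquad\square$$
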